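# Isotonic Quantile Regression: A Short Proof of the Limiting Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the pointwise cube-root limit theorem for isotonic quantile regression in Abrevaya (2005). The errors are independent and may be heteroscedastic. At the interior point of interest, the quantile function has a positive slope and the error and design densities are positive. The design distribution converges uniformly at rate $o(n^{-1/3})$. The proof compares the maxima of two Bernoulli random walks and embeds each walk in Brownian motion over its whole length. It needs no localization lemma, preliminary rate of convergence, functional central limit theorem or argmax theorem.

*AMS (2000) subject classification.* 62G08, 62G20, 60G50.

*Keywords and phrases.* Isotonic quantile regression, cube-root asymptotics, Skorokhod embedding.

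## 1 Introduction

Fix $\lambda\in(0,1)$, and suppose that responses are observed at design points $x_1,\dots,x_n\in[0,1]$ according to

$$y_i=f_\lambda(x_i)+\epsilon_i, \tag{1}$$

where $f_\lambda$ is nondecreasing. The design points may depend on $n$ and may be tied. The errors are independent, and $\epsilon_i$ has distribution function $G(\cdot|x_i)$, where

$$\inf\{e:G(e|x)\ge\lambda\}=0\quad\text{for all }x. \tag{2}$$

The estimator of Casady and Cryer (1976) is¹

$$\hat f_{\lambda,n}(x_0)\equiv\max_{u\le x_0}\,\min_{v\ge x_0}\,Q_\lambda(y_i:u\le x_i\le v). \tag{3}$$

Here $Q_\lambda(y_i:i\in I)\equiv\inf\{a:\sum_{i\in I}(1(y_i\le a)-\lambda)\ge0\}$ is the sample quantile, which is $-\infty$ if $I$ is empty. The fitted values at the design points minimize

$$\sum_{i=1}^n(y_i-f(x_i))\,(\lambda-1(y_i\le f(x_i))) \tag{4}$$

among nondecreasing $f$; see Mösching and Dümbgen (2020, Lemma 2.1).

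The cube-root theory of isotonic estimators begins with Prakasa Rao (1969) and Brunk (1970). Limit laws for monotone percentile estimates were obtained by Wright (1984), and the median case with identically distributed errors by Wang and Huang (2002). Abrevaya (2005, Theorem 2.1) treats any $\lambda$ and lets the error distribution vary with $x$. The present paper reproves that theorem, under weaker smoothness conditions, from elementary properties of Brownian motion.

The proof rests on a comparison of two orders of magnitude. Whether the estimator lies below a given level is decided by two random walks with two-valued steps. Such a walk can be read off a Brownian path at successive exit times. Over the entire sample, these times stray from their expectations by only $O_p(n^{1/2})$ steps, which is negligible on the $n^{2/3}$ scale of the problem. One approximation therefore covers the observations near $x_0$ and those far from it.

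Section 2 states the theorem. Section 3 compares the proof with earlier ones and credits its ingredients. The proof is in the Appendix.

¹ Equation (3) of Abrevaya (2005) is printed with the maximum and minimum interchanged, which would give a nonincreasing fit.

## 2 Results

Fix $x_0\in(0,1)$, and write $H_n(x)\equiv n^{-1}\sum_{i=1}^n1(x_i\le x)$.

ASSUMPTION 1. (Differentiability)

(i) $f_\lambda$ is differentiable at $x_0$, with $f'_\lambda(x_0)>0$.

(ii) For some number $g(0|x_0)>0$,
$$G(e|x)=\lambda+\{g(0|x_0)+o(1)\}\,e\qquad\text{as }(e,x)\to(0,x_0).$$

ASSUMPTION 2. (Design)

There is a distribution function $H$, differentiable at $x_0$ with derivative $h(x_0)>0$, such that $\sup_x|H_n(x)-H(x)|=o(n^{-1/3})$.

The hypotheses of Abrevaya (2005, Theorem 2.1) imply these assumptions, and only 1(ii) needs comment. Under those hypotheses, the error density $g(e|x)$ is positive near $(0,x_0)$, continuous in $x$, and has a bounded derivative in $e$. It is therefore jointly continuous at $(0,x_0)$. Also $G(0|x)=\lambda$ near $x_0$, by (2) and continuity. The mean value theorem then gives 1(ii).

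Let $\mathcal Z$ be the law of the point at which $B(t)-t^2$ is largest, where $B$ is two-sided standard Brownian motion with $B(0)=0$.² This point is almost surely unique (Kim and Pollard (1990, Lemma 2.6)).

THEOREM 2.1 *In the model (1)–(2), with independent errors and nondecreasing $f_\lambda$, let Assumptions 1–2 hold. Then*

$$\left\{\frac{nh(x_0)g(0|x_0)^2}{4\lambda(1-\lambda)f'_\lambda(x_0)}\right\}^{1/3}\left(\hat f_{\lambda,n}(x_0)-f_\lambda(x_0)\right)\xrightarrow{d}\mathcal Z. \tag{5}$$

*The same is true if (3) is replaced by any measurably chosen nondecreasing function on $[0,1]$ that minimizes (4).*

Away from $x_0$, nothing is required of the error distributions beyond (2).

Random designs are also covered. If the pairs $(y_i,x_i)$ are i.i.d. and $x_i$ has distribution function $H$, the rate in Assumption 2 holds almost surely. The theorem then applies conditionally on the design, and dominated convergence removes the conditioning.

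² Abrevaya (2005) calls this "the maximum". The location of the maximum is meant, as the symmetric distribution tabulated there shows.

## 3 Comparison with Earlier Proofs

Abrevaya (2005), following Wang and Huang (2002), first restricts the estimator to a window of width $O(n^{-1/3})$. That proof then takes the limit of a two-parameter empirical process, inverts it, and passes to the limit in the max-min formula. Álvarez and Yohai (2012), for isotonic M-estimators, also begin with a localization lemma. So do Han and Kato (2022), who obtain Berry–Esseen bounds for least squares using the Komlós–Major–Tusnády approximation.

The shortest established route of which I am aware is the inverse-process method; see van der Vaart and Wellner (1996, Section 3.2) and Durot and Lopuhaä (2018). It uses a switch relation to turn the estimator into an argmax, and it expands the drift. Three probabilistic arguments then remain:

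1. weak convergence of the rescaled process on compact sets;
2. tightness of the rescaled argmax, by peeling or a separate tail inequality;
3. a continuous mapping theorem for the argmax.

The proof below keeps the switch relation and the drift calculation. It replaces these three arguments by one application of Kolmogorov's inequality and an argument about a single Brownian path. Distant observations are controlled by a deterministic bound on the mean, together with $B(t)/t\to0$.

The ingredients are known. The switch relation is due to Groeneboom (1985). Its quantile form, in terms of the indicators $1(y_i\le a)$, appears in Mösching and Dümbgen (2020) and Jordan, Mühlemann and Ziegel (2022). Splitting the problem into two independent one-sided maxima goes back to Chernoff (1964) and is used by Han and Kato (2022). Global Brownian approximations, based on much deeper coupling theorems, are central to Durot (2007). The embedding used here is the two-point case of Skorokhod (1965). The contribution is the observation that this elementary embedding, applied to the whole sample at once, suffices for the theorem.

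## Appendix

Three textbook facts are used (see Durrett (2019)).

(a) Brownian motion has the strong Markov property, and $B(t)/t\to0$ almost surely as $t\to\infty$.

(b) For $\alpha,\beta\ge0$, the first time $T$ at which $B$ hits $\{-\alpha,\beta\}$ satisfies $EB(T)=0$ and $ET=\alpha\beta$. If $\alpha=\beta$, then $ET^2=5\alpha^4/3$.

(c) Partial sums $S_j$ of independent centred variables satisfy Kolmogorov's inequality, $P(\max_{j\le k}|S_j|>\eta)\le Var(S_k)/\eta^2$.

PROOF OF THEOREM 2.1. Drop the subscripts from $f_\lambda$ and $\hat f_{\lambda,n}$. Write $b\equiv f'(x_0)$, $g\equiv g(0|x_0)$, $h\equiv h(x_0)$ and $\sigma^2\equiv\lambda(1-\lambda)$, and define the scales

$$r\equiv\left\{\frac{4\sigma^2}{nhg^2b^2}\right\}^{1/3},\qquad N\equiv nhr,\qquad s\equiv\sigma\sqrt N.$$

Then $r\asymp n^{-1/3}$, $s\asymp n^{1/3}$ and $gbr=2s/N$. The norming constant in (5) is $1/(br)$. Fix $z\in\mathbb R$ and put

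$$a\equiv f(x_0)+zbr,\qquad t_i\equiv\frac{x_i-x_0}{r},\qquad \xi_i\equiv1(y_i\le a)-\lambda,\qquad p_i\equiv G(a-f(x_i)|x_i).$$

The goal is the limit of $P(\hat f(x_0)\le a)$.

*Step 1: Two random walks.* For $t\ge0$, let

$$X_n^+(t)\equiv\frac1s\sum_{0\le t_i\le t}\xi_i,\qquad X_n^-(t)\equiv-\frac1s\sum_{-t\le t_i<0}\xi_i,\qquad M_n^\pm\equiv\max_{t\ge0}X_n^\pm(t).$$

By (3), $\hat f(x_0)\le a$ exactly when, for every $u\le x_0$, some $v\ge x_0$ satisfies $\sum_{u\le x_i\le v}\xi_i\ge0$. This sum equals $s\{X_n^+((v-x_0)/r)-X_n^-((x_0-u)/r)\}$. Hence

$$\hat f(x_0)\le a\iff M_n^+\ge M_n^-. \tag{6}$$

The two maxima involve different observations, so they are independent.

*Step 2: Mean and variance.* Let $\mu_n(t)$ and $V_n(t)$ be the mean and variance of $X_n^+(t)$, and let $\nu_n(t)\equiv N^{-1}\#\{i:0\le t_i\le t\}$. Assumption 2 gives $\nu_n(t)\to t$ locally uniformly. Assumption 1 gives, uniformly for bounded $t_i$,

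$$p_i-\lambda=gbr\,(z-t_i+o(1))=\frac{2s}{N}\,(z-t_i+o(1)).$$

Since $N^{-1}\sum_{0\le t_i\le t}(z-t_i)=(z-t)\nu_n(t)+\int_0^t\nu_n(q)\,dq$ and $Var(\xi_i)=p_i(1-p_i)$, it follows that

$$\mu_n(t)\to2zt-t^2,\qquad V_n(t)\to t\qquad\text{locally uniformly.} \tag{7}$$

Next, there are constants $c,C>0$ such that, for large $n$,

$$\mu_n(t)\le C-cV_n(t)\qquad\text{for all }t\ge0. \tag{8}$$

To see this, let $L\equiv|z|+2$ and take $n$ large. If $t_i>L$, then $f(x_i)\ge f(x_0+Lr)\ge a+br$, so $p_i\le G(-br|x_i)$. This is at most $\lambda$, by (2). For a small fixed $\delta>0$, Assumption 1(ii) improves the bound to $\lambda-gbr/2=\lambda-s/N$ whenever $x_i\le x_0+\delta$.

By Assumption 2, the interval $(x_0+Lr,x_0+\delta]$ contains at least $\kappa n$ design points, for a fixed $\kappa\in(0,1)$. The improved bound therefore holds for at least a fraction $\kappa$ of the points with $L<t_i\le t$: either it holds for all of them, or it holds for at least $\kappa n$ out of at most $n$. Thus

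$$\mu_n(t)-\mu_n(L)\le-\kappa\{\nu_n(t)-\nu_n(L)\}\qquad\text{for }t\ge L.$$

Since $\mu_n$ and $\nu_n$ are uniformly bounded on $[0,L]$, and $\nu_n\ge\sigma^2V_n$ everywhere, (8) follows with $c=\kappa\sigma^2$.

*Step 3: Embedding.* Relabel the nonnegative $t_i$ as $t_1\le\dots\le t_k$, where $k\le n$. Take one Brownian motion $B$ for all $n$, and define $T_0\equiv0$ and

$$T_i\equiv\inf\left\{q\ge T_{i-1}:B(q)-B(T_{i-1})\in\left\{-\frac{p_i}{s},\frac{1-p_i}{s}\right\}\right\}.$$

By (a) and (b), the increments $B(T_i)-B(T_{i-1})$ are independent and distributed as $(\xi_i-E\xi_i)/s$. The durations $T_i-T_{i-1}$ are also independent, with means $p_i(1-p_i)/s^2$. Each duration is at most the time needed to move a distance $1/s$, so its variance is at most $5/(3s^4)$.

Put $\tau_n(t)\equiv T_{N\nu_n(t)}$. Then $E\tau_n(t)=V_n(t)$, and the process $X_n^+$ has the same law as

$$Y_n(t)\equiv B(\tau_n(t))+\mu_n(t).$$

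By (c), the error $\Delta_n\equiv\sup_{t\ge0}|\tau_n(t)-V_n(t)|$ satisfies, for every $\eta>0$,

$$P(\Delta_n>\eta)\le\frac{5n}{3\eta^2s^4}=O(n^{-1/3}). \tag{9}$$

*Step 4: The maxima converge.* Let $Y(t)\equiv B(t)+2zt-t^2$. By (9), every subsequence has a further subsequence along which $\Delta_n\to0$ almost surely. Along it, fix a path for which $\Delta_n\to0$ and $B(q)/q\to0$. By (7) and the continuity of $B$, we have $\tau_n(t)\to t$ and $Y_n(t)\to Y(t)$ locally uniformly. By (8),

$$Y_n(t)\le B(\tau_n(t))-c\,\tau_n(t)+C+c\Delta_n\qquad\text{for all }t\ge0.$$

Now $B(q)-cq\to-\infty$, and $\tau_n(t)\ge\tau_n(K)\to K$ for $t\ge K$. We can therefore fix $K$ so that $Y_n\le-1$ on $[K,\infty)$ for all large $n$, and hence also $Y\le-1$ there. Since $Y_n(0)\to Y(0)=0$, the maxima are eventually attained in $[0,K]$, where the convergence is uniform. Thus $\max Y_n\to\max Y$ along the subsequence, and so in probability along the full sequence. In particular,

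$$M_n^+\xrightarrow{d}\max_{t\ge0}\{B(t)+2zt-t^2\}.$$

Steps 2–4 apply to $X_n^-$ with $(-t_i,-\xi_i,-z)$ in place of $(t_i,\xi_i,z)$. In the proof of (8), $t_i<-L$ now gives $p_i\ge G(br|x_i)$. This is always at least $\lambda$, and it is at least $\lambda+s/N$ if $x_i\ge x_0-\delta$. Hence $M_n^-$ has the same limit with $z$ replaced by $-z$.

*Step 5: The limit law.* By independence, $(M_n^+,M_n^-)\xrightarrow{d}(M^+,M^-)$, where $M^+$ and $M^-$ are the maxima of $B(t)+2zt-t^2$ over $t\ge0$ and $t\le0$, and $B$ is now two-sided. Substituting $t=z-q$ gives

$$B(t)+2zt-t^2=\{B(z-q)-B(z)\}-q^2+B(z)+z^2.$$

The process in braces is a two-sided Brownian motion in $q$. The unique maximizer in $t$ is therefore $z-Z$, with $Z\sim\mathcal Z$. So, almost surely, $M^+>M^-$ exactly when $Z<z$, and $M^+\ge M^-$ exactly when $Z\le z$. The portmanteau theorem gives

$$P(Z<z)\le\liminf_n P(M_n^+>M_n^-)\le\limsup_n P(M_n^+\ge M_n^-)\le P(Z\le z). \tag{10}$$

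With (6), this yields $P(\hat f(x_0)\le a)\to P(Z\le z)$ at every continuity point $z$, which is (5).

*Other minimizers.* Let $\hat f$ be any nondecreasing minimizer of (4). In view of (10), it suffices to show that

$$\{M_n^+>M_n^-\}\subset\{\hat f(x_0)\le a\}\subset\{M_n^+\ge M_n^-\}.$$

Suppose that $\hat f(x_0)\le a$. Let $w$ be the largest of $x_0,x_1,\dots,x_n$ at which $\hat f\le a$. For any $u\le x_0$, raising the fitted values in $[u,w]$ by a small common amount preserves their order and cannot decrease (4). Taking the one-sided derivative,

$$0\le\sum_{u\le x_i\le w}\{1(y_i\le\hat f(x_i))-\lambda\}\le\sum_{u\le x_i\le w}\xi_i,$$

and so $M_n^+\ge M_n^-$.

If instead $\hat f(x_0)>a$, let $w$ be the smallest of these points at which $\hat f>a$. For any $v\ge x_0$, lowering the fitted values in $[w,v]$ gives

$$0\ge\sum_{w\le x_i\le v}\{1(y_i<\hat f(x_i))-\lambda\}\ge\sum_{w\le x_i\le v}\xi_i,$$

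and so $M_n^+\le M_n^-$. ∎
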